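\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Defs}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Corrected Privacy Bound for Shuffle Model\\ with Personalized Privacy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of Differential Privacy (DP), randomized reports are permuted before they reach the analyzer, so each user is hidden among the others. For users with personalized budgets, Liu, Liu, Xiong, Gu and Chen state a central privacy bound in terms of binomial distribution functions. They derive it from two mixture identities through a clone reduction and the theory of $f$-DP. We pass from the identities to the bound with one elementary rule: when multiplied by a symmetric function, one user's coin can be replaced in expectation by the average coin. The proof cites no earlier result, covers pure and approximate local privacy, and gives the exact worst case for every choice of mixture weights. The original statement needs correction. As printed it is false, even for the Laplace mechanism, chiefly because the testing errors it uses as weights need not satisfy the identities. We prove the corrected statement and justify each change with a counterexample.
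\end{abstract}

\section{Introduction}

The shuffle model \cite{bittau} places a trusted shuffler between the users and the analyzer. The analyzer sees the randomized reports but not who sent them, so the central privacy guarantee can be far stronger than the local one. Under Personalized Local Differential Privacy (PLDP), user $i$ chooses her own parameters $(\epsilon_i,\delta_i)$, and different users provide different amounts of cover.

The standard description of this cover uses clones \cite{fmt22}. Suppose that two datasets differ at user 1. With some probability $2p_i$, user $i$ reports as user 1 would on a fair coin flip between her two inputs. The main result of Liu, Liu, Xiong, Gu and Chen \cite[Theorem 2]{source} turns these probabilities into an explicit $(\epsilon,\delta_s(\epsilon))$ guarantee. Their argument reduces the protocol to clone counts, bounds a trade-off function following \cite{wang23}, and converts that bound to DP by duality \cite{drs}.

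That theorem cannot be proved exactly as printed: it fails for two users and four output symbols. Its weights are hypothesis-testing errors, and these need not satisfy the mixture identities on which its derivation rests. We therefore take the identities as the definition of the weights. We also repair a threshold, a summation limit, the treatment of $\delta_1$, and the choice of the worst user. Within this setting nothing is lost, since we determine the smallest $\delta$ that the weights can guarantee.

Our proof has three short steps, all based on the same averaging rule. The first finds the exact worst case as the expected positive part of an affine function of a sample mean. The second compares that mean with a mean of fair signs. The third reads off the binomial formula.

The paper contributes the following.
\begin{itemize}
\item A self-contained proof of the corrected bound for arbitrary randomizers, all $n$ and all $\epsilon\ge0$. It constructs no post-processing map, manipulates no binomial coefficients, and uses no trade-off functions or duality.
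\item The optimal bound for given weights, under both pure and approximate PLDP, as part of the same proof.
\item Counterexamples to the printed statement. In one, with Laplace noise, the printed $\delta$ is at most $o(1)$ while the true $\delta$ tends to $1$.
\end{itemize}

\section{Preliminaries}

\subsection{Central and Local Differential Privacy}

Distributions $P$ and $P'$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. We write $y_+=\max(y,0)$.

\begin{Defs}[Differential Privacy]
An algorithm is $(\epsilon,\delta)$-DP if its output laws on any two datasets differing in one record are $(\epsilon,\delta)$-indistinguishable.
\end{Defs}

\begin{Defs}[Local Differential Privacy]
A randomizer is $(\epsilon,\delta)$-LDP if its output laws on any two inputs are $(\epsilon,\delta)$-indistinguishable. It is pure if $\delta=0$, and approximate otherwise.
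\end{Defs}

\subsection{Shuffle-based Privacy}

Each of $n$ users independently applies her own randomizer to her record. The shuffler permutes the reports uniformly, and the analyzer applies an arbitrary algorithm to the result. The privacy parameters are fixed and public.

The clone decomposition is due to Feldman, McMillan and Talwar \cite{fmt22}, and personalized versions appear in \cite{echo,chen,source}. Two routes lead from it to binomial formulas. Both first construct a post-processing map from clone counts to the shuffled output. The route of \cite{wang23}, followed in \cite{source}, continues with two concavity inequalities for trade-off functions, a symmetrization and a convex conjugate. The shorter route computes the likelihood ratio of the counts from binomial coefficients and sums over the region where it is large; see \cite{koskela} and \cite[Theorem 4.8]{variation}. We do not use the stronger clone reduction of \cite{fmt23}, whose scope was restricted by an erratum.

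The idea of averaging over exchangeable reports comes from the privacy blanket of Balle, Bell, Gasc\'on and Nissim \cite[Lemma 5.3]{blanket}. Su, Cheng and Wang \cite{su} relate blankets to clones, and Takagi and Liew \cite{takagi} analyze the blanket bound beyond pure LDP. Step 1 below adapts the blanket argument to clone components with unequal weights. Our simplification is to apply the averaging directly to an arbitrary output event, which removes the reduction, and then to apply it again to evaluate the bound, which removes the likelihood-ratio computation.

\section{Privacy Analysis}

We first define the weights and say how to obtain them. We then describe a reference experiment and prove the bound.

\subsection{Confounding Effect $p$}

Fix datasets $D_+$ and $D_-$ that differ at one user, whom we call user 1. Let $R_\pm$ be the law of her report on $D_\pm$, and let $R_i$ be the law of the report of user $i\ge2$. The weights are any $w,p_2,\dots,p_n\in[0,\frac12]$ and $\delta_1\in[0,1]$ such that
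\begin{align}
R_\pm&=(1-\delta_1)\big((1-w)Q_\pm+wQ_\mp\big)+\delta_1N_\pm, \label{eq:first}\\
R_i&=p_iR_++p_iR_-+(1-2p_i)L_i\qquad(2\le i\le n) \label{eq:rest}
\end{align}
for some probability distributions $Q_\pm,N_\pm,L_i$. Identity \eqref{eq:rest} is the one used in \cite{source}. Identity \eqref{eq:first} is the decomposition of user 1 used there, with its components named and the failure part written out.

\subsection{Quantifying $p$ with Density Ratios}

This subsection shows that weights always exist; the proof does not depend on it. Every $(\epsilon_1,\delta_1)$-indistinguishable pair $R_\pm$ satisfies \eqref{eq:first} with $w=1/(1+e^{\epsilon_1})$, by a theorem of Kairouz, Oh and Viswanath \cite{kov}. In terms of densities, \eqref{eq:rest} holds exactly when
\[
r_i\ge p_i(r_++r_-)\quad\text{almost everywhere}.
\]
In particular $p_i=0$ is always allowed. Density-ratio weights of this kind are used in \cite{fmt22,echo}. Here are valid choices for the usual mechanisms.
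\begin{itemize}
\item For binary randomized response, $r_++r_-=1$, so $p_i=1/(1+e^{\epsilon_i})$ works.
\item For inputs in $[0,1]$ and Laplace noise of scale $1/\epsilon_i\ge1/\epsilon_1$, the triangle inequality gives $p_i=\frac{\epsilon_i}{2\epsilon_1}e^{-\epsilon_i}$.
\item For inputs in $[0,1]$ and Gaussian noise of standard deviation $s_i>s_1$, the inequality $\frac{(u+d)^2}{s_i^2}\le\frac{u^2}{s_1^2}+\frac{d^2}{s_i^2-s_1^2}$ gives $p_i=\frac{s_1}{2s_i}\exp\big(-\frac1{2(s_i^2-s_1^2)}\big)$.
\end{itemize}

\subsection{Privacy Amplification with Averaging}

Consider the following reference experiment. A random set $K$ contains user 1, and contains each user $i\ge2$ independently with probability $2p_i$. Given $K$, the users act independently.
\begin{itemize}
\item A user $i\in K$ draws a fair sign $\sigma_i\in\{+1,-1\}$. With probability $1-\delta_1$ she reports $Z_i\sim Q_{\sigma_i}$ and receives the score $X_i=(1-2w)\sigma_i$. Otherwise she reports $Z_i\sim N_{\sigma_i}$ and receives the score $X_i=\sigma_i$.
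\item A user $i\notin K$ reports $Z_i\sim L_i$.
\end{itemize}
Let $C=|K|-1$ be the number of clones, and let $\bar X$ and $\bar\sigma$ be the averages of the scores and signs over $K$.

Call a bounded function $V$ of the experiment \emph{symmetric} if it is unchanged when the triples $(\sigma_i,X_i,Z_i)$, $i\in K$, are permuted. Given $K$, these triples are i.i.d.\ and independent of the other reports. So for symmetric $V$, neither $\E[VX_i\mid K]$ nor $\E[V\sigma_i\mid K]$ depends on $i\in K$. Averaging over $i$ gives our only tool:
\begin{equation}\label{eq:avg}
\E[VX_1]=\E[V\bar X],\qquad \E[V\sigma_1]=\E[V\bar\sigma].
\end{equation}

Let $F_c$ be the distribution function of $\mathrm{Bin}(c,\frac12)$. Put $\theta=(1-\delta_1)(1-2w)$ and
\[
\alpha(t)=\sum_{c=0}^{n-1}\Pr[C=c]\,F_c\Big(c-\frac{c+1}{t+1}\Big),\qquad
\beta(t)=\sum_{c=0}^{n-1}\Pr[C=c]\,F_c\Big(c+1-\frac{c+1}{t+1}\Big).
\]

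\begin{theorem}[Privacy Bound]\label{thm:main}
Assume \eqref{eq:first} and \eqref{eq:rest}. Let $\epsilon\ge0$ and $\lambda=e^\epsilon-1$. The outputs of the shuffling process on $D_+$ and $D_-$ are $(\epsilon,\delta^*(\epsilon))$-indistinguishable, where
\[
\delta^*(\epsilon):=\E\big[\big(2\bar X-\lambda(1-\bar X)\big)_+\big]\ \le\ \delta_s(\epsilon)+\delta_1
\]
and, with $t_\epsilon=\theta/(\lambda+\theta)$ and the convention $0/0=1$,
\begin{equation}\label{eq:ds}
\delta_s(\epsilon):=\big(-e^\epsilon+(1-\delta_1)2w+\delta_1\big)\,\alpha(t_\epsilon)+(1-\delta_1)(1-2w)\,\beta(t_\epsilon).
\end{equation}
For every choice of weights, some process satisfying \eqref{eq:first} and \eqref{eq:rest} admits no smaller $\delta$ than $\delta^*(\epsilon)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the exact bound.} Weighting the experiment by $1\pm X_1$ gives $Z_1$ the law
\[
\tfrac{1-\delta_1}{2}\big((2-2w)Q_\pm+2wQ_\mp\big)+\tfrac{\delta_1}{2}\cdot2N_\pm=R_\pm.
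\]
Without the weight, a member of $K$ therefore reports from $\frac12(R_++R_-)$, and so $Z_i\sim R_i$ for $i\ge2$ by \eqref{eq:rest}. The weight involves only user 1. Thus the weighted experiment produces exactly the reports on $D_\pm$.

Let $P_\pm$ be the output law on $D_\pm$, and fix an event $E$. Let $V\in[0,1]$ be the probability that the output lies in $E$ given $Z_1,\dots,Z_n$. The shuffler makes $V$ symmetric, so $P_\pm(E)=\E[V(1\pm X_1)]=\E[V(1\pm\bar X)]$. Hence
\begin{equation}\label{eq:exact}
P_+(E)-e^\epsilon P_-(E)=\E\big[V\big(2\bar X-\lambda(1-\bar X)\big)\big]\le\delta^*(\epsilon).
\end{equation}
Exchanging $P_+$ and $P_-$ replaces $\bar X$ by $-\bar X$, which has the same law.

Equality holds in \eqref{eq:exact} when $V$ equals $W:=\one\{2\bar X>\lambda(1-\bar X)\}$. Take $Q_\pm$, $N_\pm$ and $L_2=\dots=L_n$ to be five distinct point masses. Then the shuffled reports determine $\bar X$, so the analyzer can output $W$. This proves the last assertion.

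\emph{Step 2: from scores to signs.} By \eqref{eq:avg}, $\delta^*(\epsilon)=\E[W(2X_1-\lambda(1-X_1))]$. Since $X_1=|X_1|\sigma_1$, this splits as
\[
\delta^*(\epsilon)=\E\big[W\big(2\theta\sigma_1-\lambda(1-\sigma_1)\big)\big]
+2\,\E\big[(|X_1|-\theta)W\sigma_1\big]-\lambda\,\E\big[(1-|X_1|)W\sigma_1\big].
\]
The fair sign $\sigma_1$ is independent of $K$, $|X_1|$ and the other scores. With these fixed, $W$ is nondecreasing in $\sigma_1$, so the conditional mean of $W\sigma_1$ lies in $[0,\frac12]$. As $\theta\le|X_1|\le1$, the second term is at most $\E|X_1|-\theta=\delta_1$, and the subtracted term is nonnegative. Applying \eqref{eq:avg} to the first term gives
\[
\delta^*(\epsilon)\le\E[Y_+]+\delta_1,\qquad
Y:=2\theta\bar\sigma-\lambda(1-\bar\sigma)=\theta(1+\bar\sigma)-(\lambda+\theta)(1-\bar\sigma).
\]

\emph{Step 3: the binomial formula.} We have $Y_+=Y\one_G$ for the symmetric event $G=\{1-\bar\sigma\le t_\epsilon(1+\bar\sigma)\}$. This event says that at most $C+1-\frac{C+1}{t_\epsilon+1}$ signs are negative. By \eqref{eq:avg},
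\[
\E[\one_G(1\pm\bar\sigma)]=\E[\one_G(1\pm\sigma_1)]=\Pr[G\mid\sigma_1=\pm1].
\]
Given $C$, the clones have $\mathrm{Bin}(C,\frac12)$ negative signs, so this probability is $\beta(t_\epsilon)$ for $\sigma_1=+1$ and $\alpha(t_\epsilon)$ for $\sigma_1=-1$. Therefore $\E[Y_+]=\theta\beta(t_\epsilon)-(\lambda+\theta)\alpha(t_\epsilon)=\delta_s(\epsilon)$.
\end{proof}

The whole process is thus $(\epsilon,\delta)$-DP, with $\delta$ the supremum of either bound over neighboring pairs. Under pure PLDP there is no additive term. The trade-off bound, which precedes the privacy bound in \cite{source}, now follows from it.

\begin{corollary}[Trade-off Function]\label{cor:trade}
Let $0<t\le1$, and take either of $D_\pm$ as the null hypothesis and the other as the alternative. Any test with type I error at most $\alpha(t)$ has type II error at least
\[
(1-\theta)(1-\alpha(t))+\theta(1-\beta(t))-\delta_1.
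\]
\end{corollary}

\begin{proof}
Choose $\lambda=\theta(1-t)/t$, so that $\delta_s(\epsilon)=\theta\beta(t)-(\lambda+\theta)\alpha(t)$. By Theorem~\ref{thm:main}, the power of the test is at most $(1+\lambda)\alpha(t)+\delta_s(\epsilon)+\delta_1=(1-\theta)\alpha(t)+\theta\beta(t)+\delta_1$.
\end{proof}

This is the corrected form of \cite[Theorem 1]{source}, which prints $\beta(t)$ in place of $1-\beta(t)$, omits the final $-\delta_1$, and allows all $t\ge0$. Exchanging the hypotheses reflects the bound, as in the symmetrization of \cite{wang23}.

\section{Counterexample Results}

Theorem~\ref{thm:main} differs from \cite[Theorem 2]{source} in five ways. We show that none of these changes can be undone.

\medskip\noindent\textbf{Setting.} For pure randomizers, \cite{source} uses as weights the testing errors
\[
\hat w=R_+\{r_+<r_-\},\qquad \hat p_i=\min_\pm R_i\{r_\pm>\max(r_i,r_\mp)\}.
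\]
Let $m_c$ be the largest atom of $\mathrm{Bin}(c,\frac12)$. Then $F_c(y+1)-F_c(y)\le m_c$ for every $y$. So for any threshold $t$, and whether the sums start at $0$ or at $1$, formula \eqref{eq:ds} is at most
\begin{equation}\label{eq:crude}
\theta\big(\beta(t)-\alpha(t)\big)\le\theta\,\E[m_C].
\end{equation}
The two examples in (1) use only this estimate, so they do not depend on the other changes. In both, the inputs are binary and user 1 has the largest budget, as \cite{source} requires.

\medskip\noindent\textbf{(1) Testing errors are not valid weights.} Let $n=2$, with outputs in $\{1,2,3,4\}$ and
\[
R_+=\tfrac1{10}(4,3,2,1),\qquad R_-=\tfrac1{10}(1,2,3,4),\qquad R_2=\tfrac14(1,1,1,1),
\]
where user 2 ignores her input. Then $\hat w=\frac3{10}$ and $\hat p_2=\frac12$, so $\theta=\frac25$ and $C=1$. By \eqref{eq:crude}, the printed bound is at most $0.2$. The event that the two reports sum to at most $4$ has probability $\frac12$ on $D_+$ and $\frac14$ on $D_-$. At $e^\epsilon=1.1$ this forces $\delta\ge0.225$. Here $\hat p_2$ satisfies \eqref{eq:rest}, and the fault lies with $\hat w$.

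The weights $\hat p_i$ can fail much more severely. Use the Laplace mechanism on $\{0,1\}$ with $\epsilon_1=a\ge4$, with $\epsilon_i=a-1$ for $i\ge2$, and with $n-1=\lceil e^{2a/3}\rceil$. User 1 holds $1$ in $D_+$ and $0$ in $D_-$. All other users hold $0$; by reflection, holding $1$ would give the same $\hat p_i$. The densities are
\[
r_+(z)=\tfrac a2e^{-a|z-1|},\qquad r_-(z)=\tfrac a2e^{-a|z|},\qquad r_i(z)=\tfrac{a-1}2e^{-(a-1)|z|}.
\]
Of the three, $r_-$ is strictly largest on $[-\frac1a,\frac1a]$, and $r_+$ is strictly largest on $[\frac a{2a-1},1]$. Under $R_i$ these intervals have probabilities
\[
1-e^{-(a-1)/a}>\tfrac12\qquad\text{and}\qquad
\tfrac12\big(e^{-a(a-1)/(2a-1)}-e^{-(a-1)}\big)\ge\tfrac14e^{-a/2}.
\]
Hence $\hat p_i\ge\frac14e^{-a/2}$ and $\E C\ge\frac12e^{a/6}$. Let $a\to\infty$. Since $\operatorname{Var}C\le\E C$, we have $C\to\infty$ in probability, so the right side of \eqref{eq:crude} tends to $0$ for any choice of $w\in[0,\frac12]$. But the event that some report exceeds $\frac34$ has probability at least $1-\frac12e^{-a/4}\to1$ on $D_+$, and at most $\frac n2e^{-3(a-1)/4}\to0$ on $D_-$. For each fixed $\epsilon$, the true $\delta$ tends to $1$.

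\medskip
In (2)--(4) we use the extremal process from Step 1. Its weights are valid and its true $\delta$ is $\delta^*(\epsilon)$.

\medskip\noindent\textbf{(2) The threshold.} Take $n=2$, $p_2=\frac12$, $w=\frac14$, $\delta_1=0$ and $e^\epsilon=\frac32$. The printed threshold is $\inf\{t:1-\theta-\theta l(t)\le e^\epsilon\}$. Here $l(t)=-f(k)/f(k-1)$, where $k=\lfloor2t/(t+1)\rfloor$ and $f$ is the mass function of $\mathrm{Bin}(1,\frac12)$. Thus $l(t)=-\infty$ for $t<1$ and $l(t)=-1$ for $t\ge1$. The printed threshold is $1$, at which the formula gives $0$, whereas $\delta^*(\epsilon)=\frac3{16}$. Our threshold is $\frac12$, and it gives $\frac14$.

The range of $t$ in Corollary~\ref{cor:trade} also matters. Add a third user with $p_3=\frac12$, and let $t=2$. Then $\alpha(t)=\frac34$, and the expression in the corollary equals $\frac18$. Accept the null hypothesis $D_-$ when all three signs are negative, and with probability $\frac17$ when exactly two are. This test has type I error $\frac34$ and type II error $\frac3{28}<\frac18$.

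\medskip\noindent\textbf{(3) The term with no clones.} The printed sums start at $c=1$. In the two-user example of (2), change $p_2$ to $0$. Those sums then vanish, whereas $\delta^*(\epsilon)=\frac38$.

\medskip\noindent\textbf{(4) The additive $\delta_1$.} The printed bound has no such term. If all $p_i=0$, then $\delta^*(0)=\E|X_1|=\theta+\delta_1$ and $\delta_s(0)=\theta$. Both functions are continuous in $\epsilon$, so no smaller multiple of $\delta_1$ works for all $\epsilon>0$.

\medskip\noindent\textbf{(5) The worst user.} In \cite{source} the bound is evaluated only for a user with the largest budget. Let $n-1$ users apply binary randomized response with budget $2$. Let the last user apply it with budget $1$, on two output symbols that nobody else uses. A user with budget $2$ has $n-2$ peers of valid weight $1/(1+e^2)$, so her bound tends to $0$ as $n\to\infty$, by \eqref{eq:crude}. The last user's report is always recognizable, so for fixed $\epsilon<1$ her $\delta$ is a positive constant. The maximum must therefore range over all users.

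\section{Conclusion}

With valid mixture weights, the binomial privacy bound for personalized shuffling follows from averaging over the clones. The same argument gives the exact worst case under pure and approximate local privacy. The version with hypothesis-testing weights is false in general, so numerical guarantees computed from those weights need a separate justification.

\end{document}
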